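# A Short Convergence Proof for Robust Euclidean Embedding via EDM Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives an elementary proof of the convergence theorem of Zhou, Xiu and Qi for `PREEEDM`, their majorization method for penalized robust Euclidean embedding. The method is started in the constraint box and run with a fixed penalty parameter above their threshold. We obtain their three conclusions, with the same constants: the objective decreases sufficiently, each accumulation point is stationary with respect to a suitable nearest point of the rank-constrained cone, and an isolated accumulation point is the limit of the whole sequence. The proof rests on two short lemmas in one variable. It uses no cubic equations, no uniform bounds on subgradients and no spectral properties of the cone. Of their assumptions on the data, we retain only that each pair with positive weight has a positive dissimilarity and a positive upper bound. The same lemmas shorten the derivation of the closed-form update.

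**Keywords** Euclidean distance matrix · robust embedding · majorization · weak convexity

**Mathematics Subject Classification** 90C26 · 90C30 · 49J52

## 1 Introduction

This paper simplifies the convergence analysis of `PREEEDM`, the method of Zhou, Xiu and Qi [14] for Robust Euclidean Embedding (REE), a name that goes back to [2]. We recall the problem and then explain where the simplification comes from. Earlier work is discussed in Sect. 2. Numbered statements of [14] refer to the manuscript of March 2018.

### 1.1 Problem description

Let $\mathcal S^n$ be the space of symmetric $n\times n$ matrices, with the trace inner product and the Frobenius norm. The data are nonnegative symmetric matrices of dissimilarities $\Delta=(\delta_{ij})$ and weights $W$, and a box
$$
\mathcal B:=\{D\in\mathcal S^n \mid L\le D\le U\},\qquad 0\le L\le U,
$$
with $L$ and $U$ symmetric. We allow $U_{ij}=+\infty$. REE asks for $n$ points in $\Re^r$ whose matrix $D$ of squared distances lies in $\mathcal B$ and minimizes
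$$
f(D):=\sum_{(i,j):\,W_{ij}>0}W_{ij}\,\bigl|\sqrt{D_{ij}}-\delta_{ij}\bigr| .
$$
We put $f(D):=+\infty$ if an entry occurring in this sum is negative.

Let $J:=I-\frac1n\mathbf 1\mathbf 1^T$. A matrix with zero diagonal is the Euclidean distance matrix (EDM) of points in $\Re^r$ exactly when it belongs to the closed cone
$$
\mathcal C:=\{Z\in\mathcal S^n\mid -JZJ\succeq0,\ \operatorname{rank}(JZJ)\le r\}.
$$
Penalizing the distance to $\mathcal C$ gives the model of [14]:
$$
\min_{D\in\mathcal B}\ f_\rho(D):=f(D)+\frac\rho2\operatorname{dist}(D,\mathcal C)^2,\qquad\rho>0. \tag{1}
$$

We write $P(D)$ for the set of points of $\mathcal C$ nearest to $D$. In the notation of [14], $\mathcal C=-\mathcal K^n_+(r)$, and the elements of $P(D)$ are the possible values of $-\Pi_{\mathcal K^n_+(r)}(-D)$. A point $\widehat D\in\mathcal B$ is *stationary* for (1) if there are $\widehat Z\in P(\widehat D)$ and $\widehat\Gamma\in\partial f(\widehat D)$ such that
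$$
\langle\widehat\Gamma+\rho(\widehat D-\widehat Z),\ D-\widehat D\rangle\ge0\qquad\forall\,D\in\mathcal B. \tag{2}
$$
This is [14, Eq. (56)], with the choice of the projection made explicit.

### 1.2 Our approach and main contributions

An iteration of `PREEEDM` picks $Z^k\in P(D^k)$ and minimizes $F(\cdot,Z^k)$ over $\mathcal B$, where
$$
F(D,Z):=f(D)+\frac\rho2\|D-Z\|^2 .
$$
The main theorem of [14], its Thm. 2, concerns penalty parameters larger than
$$
\rho_o:=\max_{(i,j):\,W_{ij}>0}\frac{W_{ij}}{4\delta_{ij}^3}\qquad(\rho_o:=0\text{ if }W=0).
$$
The obstacles are that $f$ is neither convex nor Lipschitz and that $\mathcal C$ is in general not convex. We deal with them as follows.

(i) The function $|\sqrt x-\delta|+x^2/(8\delta^3)$ is convex, because its second derivative is positive and its only kink points the right way. This accounts for both the threshold $\rho_o$ and the descent constant.

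(ii) We pass to the limit in function values and differentiate only afterwards. An accumulation point solves a subproblem of its own. No solution of a subproblem has a zero weighted entry, since the slope there is $-\infty$. Subgradients along the sequence are therefore never estimated.

(iii) About $\mathcal C$ we use only that it is closed and contains $0$.

This yields Thm. 2 below, which contains all of [14, Thm. 2]. It does not require $\mathcal B$ to be bounded or $L_{ij}\le\delta_{ij}^2\le U_{ij}$. Its stationarity statement holds for every fixed $\rho>0$, provided that the subproblems are solved globally. We also reprove the description of the subproblem solution in [14, Thm. 1], although the convergence proof no longer depends on it.

### 1.3 Organization of the paper

Sect. 3 contains the two lemmas, and Sect. 4 applies them to the subproblem. The convergence theorem is proved in Sect. 5, using only Sect. 3 and Subsect. 4.1. Sect. 6 shows by example that $\widehat Z$ in (2) cannot be prescribed in advance. Sect. 7 concludes.

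## 2 Literature Review

Two lines of work bear on our proof. One is specific to EDM models, and the other treats distance penalties in general.

### 2.1 On the EDM analysis

The model, the algorithm, the threshold and the theorems reproved here are due to Zhou, Xiu and Qi [14]. Their analysis begins with a subgradient inequality for $|\sqrt x-\delta|$, proved in three cases with the help of an auxiliary polynomial of degree five (their Lemma 1). They then solve the scalar subproblem through two cubic equations (Props. 2 and 3) and bound its solution away from zero (Thm. 1). This bounds the subgradients along the iterates (Prop. 4), so that a convergent subsequence of subgradients exists. The penalty term is handled through projection identities and a convex function taken from Qi and Yuan [10].

Our Lemma 1 is their Lemma 1 restated as a convexity property, and in this form it follows by differentiation. The other steps just listed are not needed for convergence.

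The same treatment of the penalty has been used for other EDM models [8, 12]. Some recent work on related $\ell_1$ models modifies the loss before analysing convergence [7, 13]. Here the loss is left unchanged.

### 2.2 On distance majorization

`PREEEDM` is an instance of distance majorization [3], also called the proximal distance algorithm. The closest general analysis is that of Keys, Zhou and Lange [6, Sect. 4]. For a coercive objective, they use Zangwill's theorem to show that, at an accumulation point, some step of the algorithm gives no decrease. They obtain sufficient decrease under the assumption that the surrogates are strongly convex. For (1), this leaves two tasks: to find the modulus of convexity, and to produce a subgradient of the non-Lipschitz loss at the limit. Our two lemmas carry out these tasks.

The outer steps of our proof are classical, and we claim no novelty for them. The descent step is the one in [6]. The limit in function values is the usual argument for two-block minimization; compare [4]. The last step is an Ostrowski-type argument found in [9] and [5, Prop. 7]. Each takes a few lines and is written out, so no general convergence theorem is invoked.

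## 3 Background and Technical Lemmas

### 3.1 Subgradients and convexity

Following [11, Def. 8.3], $v$ is a *regular subgradient* of a function $h$ at $\bar x$, written $v\in\widehat\partial h(\bar x)$, if
$$
h(x)\ge h(\bar x)+\langle v,x-\bar x\rangle+o(\|x-\bar x\|). \tag{3}
$$
The general subdifferential $\partial h(\bar x)$ used in [14] contains $\widehat\partial h(\bar x)$ by definition. All the subgradients that we construct are regular.

For $\delta>0$, let $\phi_\delta(x):=|\sqrt x-\delta|$ on $[0,\infty)$. This function is smooth on $(0,\infty)$ except at $\delta^2$, where its left and right derivatives are $-1/(2\delta)$ and $1/(2\delta)$. Thus its one-sided derivatives satisfy $\phi_\delta'(x-)\le\phi_\delta'(x+)$ at every $x>0$. By (3), every number between them belongs to $\widehat\partial\phi_\delta(x)$.

**Lemma 1** *The function $\psi(x):=\phi_\delta(x)+x^2/(8\delta^3)$ is convex on $[0,\infty)$.*

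*Proof* We have
$$
\psi''(x)=\frac1{4\delta^3}+\frac1{4x^{3/2}}>0\quad(0<x<\delta^2),\qquad
\psi''(x)=\frac1{4\delta^3}-\frac1{4x^{3/2}}>0\quad(x>\delta^2),
$$
and $\psi'$ jumps upward at $\delta^2$. So $\psi$ is continuous with increasing derivative. □

### 3.2 Minimizers in one variable

For $\omega\in\Re$ and $\beta,\delta>0$, define
$$
q(x):=\frac12(x-\omega)^2+\beta\phi_\delta(x),\qquad\sigma:=1-\frac\beta{4\delta^3}.
$$
By Lemma 1,
$$
q(x)-\frac\sigma2x^2=\beta\psi(x)-\omega x+\frac{\omega^2}2\quad\text{is convex on }[0,\infty). \tag{4}
$$

**Lemma 2** *Let $x^*$ minimize $q$ over a closed interval $B\subseteq[0,\infty)$ with $B\ne\{0\}$. Then $x^*>0$, and there is $\zeta\in\widehat\partial\phi_\delta(x^*)$ such that, for all $x\in B$,*
$$
(x^*-\omega+\beta\zeta)(x-x^*)\ge0\qquad\text{and}\qquad q(x)\ge q(x^*)+\frac\sigma2(x-x^*)^2. \tag{5}
$$

*Proof* As $x\downarrow0$, we have $(q(x)-q(0))/x=x/2-\omega-\beta/\sqrt x\to-\infty$. Hence $x^*>0$.

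Let $\xi$ be the point of $[q'(x^*-),\,q'(x^*+)]$ nearest to $0$. It has the form $x^*-\omega+\beta\zeta$ with $\zeta\in\widehat\partial\phi_\delta(x^*)$. If $\xi>0$, then $q'(x^*-)>0$, so the minimizer $x^*$ must be the left endpoint of $B$. Likewise, if $\xi<0$, it is the right endpoint. In every case $\xi(x-x^*)\ge0$ on $B$, which is the first inequality.

The convex function (4) lies above its supporting line of slope $\xi-\sigma x^*$ at $x^*$. Rearranged, this reads
$$
q(x)\ge q(x^*)+\xi(x-x^*)+\frac\sigma2(x-x^*)^2,
$$
and the second inequality follows from the first. □

## 4 The Majorization Subproblem

We make one assumption on the data.

**Assumption A:** If $W_{ij}>0$, then $\delta_{ij}>0$ and $U_{ij}>0$.

It is implied by Assumption 2 of [14], under which $W_{ij}>0$ forces $U_{ij}\ge\delta_{ij}^2>0$.

### 4.1 Properties of a solution

The function $F(\cdot,Z)$ is continuous and coercive on the closed set $\mathcal B$, so it has a minimizer there.

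**Proposition 1** *Suppose Assumption A holds. Let $\rho>0$ and $Z\in\mathcal S^n$, and let $D^+$ minimize $F(\cdot,Z)$ over $\mathcal B$. Then there is $\Gamma\in\widehat\partial f(D^+)$ such that, for all $D\in\mathcal B$,*
$$
\langle\Gamma+\rho(D^+-Z),\ D-D^+\rangle\ge0, \tag{6}
$$
$$
F(D,Z)\ge F(D^+,Z)+\frac{\rho-\rho_o}2\|D-D^+\|^2. \tag{7}
$$

*Proof* We have $F(D,Z)=\rho\sum_{i,j}q_{ij}(D_{ij})$, where $q_{ij}=q_{ji}$ is the function $q$ with $(\omega,\beta,\delta)=(Z_{ij},W_{ij}/\rho,\delta_{ij})$. Hence each $D^+_{ij}$ minimizes $q_{ij}$ between $L_{ij}$ and $U_{ij}$.

If $W_{ij}>0$, Lemma 2 gives (5) with some $\zeta_{ij}=\zeta_{ji}$ and with $\rho\sigma\ge\rho-\rho_o$; put $\Gamma_{ij}:=W_{ij}\zeta_{ij}$. If $W_{ij}=0$, then $q_{ij}(x)=\frac12(x-Z_{ij})^2$, so (5) holds with $\beta=0$ and $\sigma=1$; put $\Gamma_{ij}:=0$.

Multiplying (5) by $\rho$ and summing over $(i,j)$ gives (6) and (7). Summing the inequalities (3) for the $\zeta_{ij}$, with weights $W_{ij}$, gives $\Gamma\in\widehat\partial f(D^+)$. □

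### 4.2 Closed form of the solution

The next theorem recovers [14, Thm. 1] and shows how to compute $D^+$ when $\rho>\rho_o$. It is not used in Sect. 5. For $B=[a,b]$, let $\Pi_B(x):=\min\{b,\max\{a,x\}\}$.

**Theorem 1** *Let $0<\beta<4\delta^3$, and let $B=[a,b]$ with $0\le a\le b$ and $b>0$. Then $q$ has a unique minimizer $x^*$ over $B$, with the following properties.*

*(i) We have $x^*=\Pi_B(p)$, where $p=\delta^2$ if $|\omega-\delta^2|\le\beta/(2\delta)$. Otherwise $\sqrt p$ is the largest real root of*
$$
y^3-\omega y+s\beta/2=0,\qquad s:=\operatorname{sign}(\omega-\delta^2). \tag{8}
$$

*(ii) The function $q$ is strongly convex on $[0,\infty)$, and some $\xi\in\partial q(x^*)$ satisfies $\xi(x-x^*)\ge0$ for all $x\in B$.*

*(iii) With $\gamma:=\frac14\bigl(\omega+\sqrt{\omega^2+2\beta}\bigr)^2$, we have $x^*\ge\min\{\delta^2,b,1,\gamma\}$. In particular, $x^*$ is bounded away from $0$ as $\omega$ ranges over a bounded set.*

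*Proof* Since $\sigma>0$, uniqueness and (ii) follow from (4) and Lemma 2.

(i) Let $p$ be the minimizer of $q$ over $[0,\infty)$. Then $p>0$ by Lemma 2, and $x^*=\Pi_B(p)$ by convexity. The one-sided derivatives of $q$ at $\delta^2$ are $\delta^2-\omega\pm\beta/(2\delta)$. Hence $p=\delta^2$ if $|\omega-\delta^2|\le\beta/(2\delta)$, and otherwise $p-\delta^2$ has sign $s$.

In the latter case, $q'(p)=0$ says that $y=\sqrt p$ solves $y^2+s\beta/(2y)=\omega$, which is (8). The left-hand side has derivative $(4y^3-s\beta)/(2y^2)$. This is positive for $y\ge\sqrt p$, because either $s=-1$ or $y>\delta$. So there is no larger root.

(iii) We have $x^*\ge\min\{b,p\}$. If $p<\min\{\delta^2,1\}$, then $y=\sqrt p$ satisfies $\omega=y^2-\beta/(2y)\le y-\beta/(2y)$. Thus $y^2-\omega y-\beta/2\ge0$, which gives $p\ge\gamma$. Finally, $\gamma$ is a positive continuous function of $\omega$. □

**Comment:** Put $u:=\beta/4$, $v:=\omega/3$ and $\tau:=u^2-v^3$. By the classical formulae for a cubic (see, e.g., [1]), the largest real root of (8) is
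$$
\begin{cases}
\sqrt[3]{-su+\sqrt\tau}+\sqrt[3]{-su-\sqrt\tau},&\tau>0,\\[1mm]
2\sqrt v\,\cos\bigl[\tfrac13\arccos(-suv^{-3/2})\bigr],&\tau\le0.
\end{cases}
$$
In [14], where $a\le\delta^2\le b$, the solution is given as the better of the minimizers over $[a,\delta^2]$ and $[\delta^2,b]$. By (i), these are the projections of $p$ onto the two intervals, and one of them is $\Pi_B(p)$. So at most one cubic has to be solved, and no function values have to be compared.

## 5 Algorithm PREEEDM and Its Convergence

In our notation, the method of [14] reads as follows.

**Algorithm 1** (`PREEEDM`)

1. Fix $\rho>0$ and $D^0\in\mathcal B$.
2. For $k=0,1,\dots$, choose any $Z^k\in P(D^k)$, and let $D^{k+1}$ be any minimizer of $F(\cdot,Z^k)$ over $\mathcal B$.

As in [14, Sect. 5], the current iterate is taken in $\mathcal B$. For a starting point outside $\mathcal B$, everything below applies from $k=1$ on.

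**Theorem 2** *Suppose Assumption A holds, and let $\{D^k\}$ be generated by Alg. 1.*

*(i) If $\rho>\rho_o$, then*
$$
f_\rho(D^{k+1})-f_\rho(D^k)\le-\frac{\rho-\rho_o}2\|D^{k+1}-D^k\|^2,\qquad k=0,1,\dots,
$$
*and $\|D^{k+1}-D^k\|\to0$.*

*(ii) For every $\rho>0$, each accumulation point $\widehat D$ of $\{D^k\}$ is stationary for (1). That is, (2) holds for some $\widehat Z\in P(\widehat D)$ and some $\widehat\Gamma\in\partial f(\widehat D)$.*

*(iii) If $\rho>\rho_o$ and $\widehat D$ is an isolated accumulation point of $\{D^k\}$, then $D^k\to\widehat D$.*

*Proof* By the definition of the distance to $\mathcal C$,
$$
f_\rho(D^{k+1})\le F(D^{k+1},Z^k)\qquad\text{and}\qquad F(D^k,Z^k)=f_\rho(D^k). \tag{9}
$$
Since $D^{k+1}$ minimizes $F(\cdot,Z^k)$, the sequence $\{f_\rho(D^k)\}$ is nonincreasing. It is nonnegative, so it converges.

(i) Apply (7) with $Z=Z^k$, $D^+=D^{k+1}$ and $D=D^k$, and use (9). This gives the stated inequality. Its left-hand side tends to $0$, and hence so does $\|D^{k+1}-D^k\|$.

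(ii) Since $0\in\mathcal C$, we have $\|Z^k-D^k\|\le\|D^k\|$. We can therefore choose a subsequence along which $(D^k,Z^k)\to(\widehat D,\widehat Z)$. As $\mathcal C$ is closed and the distance to it is continuous, $\widehat Z\in P(\widehat D)$. As $f_\rho$ is continuous on $\mathcal B$, the values $f_\rho(D^k)$ decrease to $f_\rho(\widehat D)$. Thus, for all $k$ and all $D\in\mathcal B$,
$$
F(\widehat D,\widehat Z)=f_\rho(\widehat D)\le f_\rho(D^{k+1})\le F(D^{k+1},Z^k)\le F(D,Z^k).
$$
Along the subsequence, the right-hand side tends to $F(D,\widehat Z)$. So $\widehat D$ minimizes $F(\cdot,\widehat Z)$ over $\mathcal B$, and (6) gives (2).

(iii) Choose $\epsilon>0$ such that no other accumulation point lies within distance $2\epsilon$ of $\widehat D$. The compact shell $\{D\mid\epsilon\le\|D-\widehat D\|\le2\epsilon\}$ then contains $D^k$ for only finitely many $k$. By (i), the steps are eventually shorter than $\epsilon$ and cannot jump over the shell. The sequence visits the ball $\|D-\widehat D\|<\epsilon$ infinitely often, so it eventually stays there. It is then bounded with $\widehat D$ as its only accumulation point, and so it converges to $\widehat D$. □

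**Comment:** Boundedness of $\mathcal B$, which is Assumption 1 of [14], was not used. When it holds, it guarantees that accumulation points exist.

## 6 An Example on the Choice of Projection

In [14], the symbol $\Pi_{\mathcal K^n_+(r)}(-\widehat D)$ denotes an unspecified nearest point. The limiting argument given there produces a particular one, as ours does. The distinction disappears when $P(\widehat D)$ is a singleton. The following example shows that, in general, (2) cannot be required for every $\widehat Z\in P(\widehat D)$, even under all the assumptions of [14]. Thus nothing is lost in our formulation of Thm. 2(ii).

**Example 1** Let $n=3$, $r=1$, $\rho=1$ and
$$
\mathcal B=\{D(x)\mid0\le x\le4\},\qquad D(x):=\begin{bmatrix}0&1&1\\1&0&x\\1&x&0\end{bmatrix}.
$$
Let $W_{23}=W_{32}=1$ and $\delta_{23}=\delta_{32}=2$, with all other weights and dissimilarities zero. Assumptions 1 and 2 of [14] hold, and $\rho>\rho_o=1/32$. With $\mathbf a:=(0,1,-1)^T/\sqrt2$ and $\mathbf b:=(2,-1,-1)^T/\sqrt6$, we have
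$$
-JD(x)J=x\,\mathbf a\mathbf a^T+\frac{4-x}3\,\mathbf b\mathbf b^T .
$$
The map $A\mapsto JAJ$ is an orthogonal projection of $\mathcal S^n$. Hence $P(D)$ consists of the matrices $D-JDJ-M$, where $M$ is a nearest positive semidefinite matrix of rank at most one to $-JDJ$. For $0\le x<1$, the only element of $P(D(x))$ is therefore $D(x)+x\,\mathbf a\mathbf a^T$, whose $(2,3)$ entry is $x/2$.

Write $D^k=D(x_k)$ and take $x_0\in(0,1)$. The function $T(x):=x-1/(2\sqrt x)$ satisfies $T(0+)=-\infty$, $T(1)=1/2$ and $T'>1$. By induction, $x_{k+1}$ is the solution in $(0,1)$ of $T(x_{k+1})=x_k/2$, and $1-x_{k+1}\le(1-x_k)/2$. So $D^k\to\widehat D:=D(1)$.

Both $\widehat D+\mathbf a\mathbf a^T$ and $\widehat D+\mathbf b\mathbf b^T$ belong to $P(\widehat D)$. Their $(2,3)$ entries are $1/2$ and $7/6$, and every $\widehat\Gamma\in\partial f(\widehat D)$ has $\widehat\Gamma_{23}=-1/2$. At $D=D(x)$, the left-hand side of (2) equals $0$ for the first choice and $-\frac43(x-1)$ for the second. Hence (2) holds for the first choice and fails for the second.

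## 7 Conclusion

The convergence theorem of [14] follows from two properties of $|\sqrt x-\delta|$. It becomes convex when $x^2/(8\delta^3)$ is added, which gives sufficient decrease for $\rho>\rho_o$. Its slope at the origin is $-\infty$, which under Assumption A keeps the solutions of all subproblems, including the limiting ones, off the singularity of the loss. The cubic equation and the spectral structure of the cone serve to compute the iterates, but are not needed to prove the theorem. Like the original result, ours concerns a fixed penalty parameter and does not cover the adaptive rule used in the experiments of [14].
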